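\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=cyan,linkcolor=cyan]{hyperref}

\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1.}\;}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\conv}{\mathop{\bf conv}}
\newcommand{\T}{\mathcal{T}_\lambda}
\newcommand{\Sat}{\mathcal{S}_{[b,c]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The Convex Hull of the Soft-Thresholding Operator\\ via a Two-Point Split}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short constructive proof of the theorem of Ranjan, Park, Gualandi, Lodi, and Stellato that describes the convex hull of the graph of soft-thresholding composed with a linear function over a box.
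The original proof applies the convex hull theorem for the rectified linear unit to a one-parameter family of functions and then minimizes over the parameter.
Ours splits a point of the box into two by truncating its coordinates at a common level.
It uses no earlier convex hull theorem and no duality.
The same split gives the hulls of the rectified and saturated linear units, as well as separation in linear time.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many first-order methods alternate linear maps with simple scalar nonlinearities.
Proximal gradient descent for the Lasso uses soft-thresholding, and projected gradient descent on a box uses the saturated linear unit.
Ranjan, Park, Gualandi, Lodi, and Stellato~\cite{ranjan} exploit this structure to compute the worst-case residual of such methods by mixed-integer linear programming.
Their main theorem~\cite[Theorem~2.2]{ranjan} lists linear inequalities that describe the convex hull of one soft-thresholding step, and a companion result~\cite[Theorem~2.3]{ranjan} does the same for the saturated linear unit.
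These inequalities are the cutting planes in their verification method.

In this paper, we prove both theorems, in full, from the definition of the convex hull.

\subsection{The problem}
Fix a vector $a\in\reals^n$ and a nonempty box $Y=[\underline{y},\bar{y}]\subset\reals^n$.
The entries of $a$ may have any sign or vanish, and $\underline{y}_i=\bar{y}_i$ is allowed.
We seek a linear description of $\conv(\Phi)$, where
\[
    \Phi=\{(y,w)\in Y\times\reals \mid w=\psi(a^Ty)\}
\]
and $\psi$ is the \emph{soft-thresholding operator} with $\lambda>0$ or the \emph{saturated linear unit} with $b<c$,
\begin{equation}\label{eq:ops}
    \T(\theta)=\max\{\theta-\lambda,\,\min\{0,\theta+\lambda\}\},\qquad
    \Sat(\theta)=\max\{b,\,\min\{\theta,c\}\}.
\end{equation}
We keep the notation of~\cite{ranjan}, where $n=d+p$.
Let $(\ell^0_i,u^0_i)$ be $(\underline{y}_i,\bar{y}_i)$ if $a_i\ge0$, and $(\bar{y}_i,\underline{y}_i)$ if $a_i<0$.
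Let $J=\{i\mid a_i\ne0,\ \underline{y}_i<\bar{y}_i\}$.
Throughout, $I$ denotes a subset of $J$ and $o$ an element of $J$.
With complements taken in $\{1,\dots,n\}$, put
\[
    \ell_I=\sum_{i\in I}a_i\ell^0_i+\sum_{i\notin I}a_iu^0_i,\qquad
    u_I=\sum_{i\in I}a_iu^0_i+\sum_{i\notin I}a_i\ell^0_i.
\]
We write $\theta=a^Ty$, which ranges from $\ell_J=u_\emptyset$ to $\ell_\emptyset=u_J$ over $Y$.

\subsection{Related works}

\paragraph{Rectified linear units}
Writing a point as a convex combination of one point for each piece of a function is the basic device of disjunctive programming~\cite{balas}.
Anderson et al.~\cite{andersonIPCO,anderson} use it to derive an ideal formulation of the rectified linear unit (ReLU) with one indicator variable.
The function $G_I(t)$ below is the right-hand side of their inequalities~\cite[Proposition~1]{andersonIPCO} with the indicator set to $t$.
Choosing $I$ by comparing coordinates with $t$ is their separation rule~\cite[Proposition~3]{andersonIPCO}.
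Tjandraatmadja et al.~\cite[Theorem~1]{tjandraatmadja} describe the ReLU hull without the indicator, with one proof through submodularity and another through the results of~\cite{anderson}.
The greedy ordering in our Lemma~\ref{lem:split} is that of their separation routine, which runs in linear time~\cite[Proposition~2]{tjandraatmadja}.

\paragraph{Nonconvex activations}
Anderson et al.~\cite{anderson} report a mixed-integer formulation of the clipped ReLU in an online supplement, which we have not consulted.
Anh-Nguyen and Huchette~\cite{anhnguyen} treat staircase functions, a class containing both operators in~\eqref{eq:ops}.
They keep one indicator per piece and separate by analyzing a dual linear program.
Carrasco and Mu\~noz~\cite{carrasco} give a recursive formula for the envelopes of S-shaped activations.
It covers $\Sat$, and hence $\T(\theta)=\theta-\mathcal{S}_{[-\lambda,\lambda]}(\theta)$.
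Their class of functions is much larger than ours.
Their proof is an induction on the dimension that checks concavity across a subdivision of the box, and their formula does not list the inequalities of~\cite{ranjan}.

\subsection{Relation to the original proof}
The sufficiency proof in~\cite{ranjan} has four steps.
It expresses the concave envelope as an infimum of affine majorants, and shows that each majorant dominates a function $\max\{\theta-\lambda,\rho(\theta+\lambda)\}$ with $\rho\in[0,1]$.
It then imports the ReLU theorem of~\cite{tjandraatmadja} to get the envelope of each such function, and minimizes over $\rho$ by a case analysis.
Separation requires a further argument.
Our proof uses none of these four steps.

We do borrow from~\cite{ranjan} the representations~\eqref{eq:ops}, the normalized coordinates, and the reflection that exchanges upper and lower bounds.
The number $r$ in our proofs also occurs implicitly in their separation argument, as the threshold defining the set $I_*$ in the proof of~\cite[Proposition~2.1]{ranjan}.
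Our observation is that $r$ bounds the \emph{weight} in a combination of two points, and that each inequality of the theorem tests one candidate for this weight.

\subsection{Our contributions}
\begin{itemize}
    \item We derive the hull of the soft-thresholding operator from one elementary lemma, which splits a point of the box in two with a weight in a prescribed interval.
    \item We obtain the hulls of the rectified and saturated linear units from the same lemma by changing the interval.
    \item We show that the proof is itself a linear-time separation algorithm. For a point in the hull, it returns a convex combination of at most four points of $\Phi$.
\end{itemize}

\section{Convex hull formulations}\label{sec:hulls}

\subsection{Splitting a point of the box}
Fix $y\in Y$. For $i\in J$, let $d_i=a_i(u^0_i-\ell^0_i)>0$ and $x_i=(y_i-\ell^0_i)/(u^0_i-\ell^0_i)\in[0,1]$.
Then
\begin{equation}\label{eq:normal}
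    a_i(y_i-\ell^0_i)=d_ix_i,\qquad
    \theta=\ell_J+\sum_{i\in J}d_ix_i,\qquad
    \ell_I=\ell_J+\sum_{i\in J\setminus I}d_i.
\end{equation}
Given a threshold $\sigma\in\reals$, define the affine functions
\[
    G_I(t)=\sum_{i\in I}d_ix_i+t(\ell_I-\sigma).
\]
From~\eqref{eq:normal} we read off
\begin{equation}\label{eq:ends}
    G_I(0)\ge0,\qquad G_I(1)\ge\theta-\sigma.
\end{equation}
Call $(I,o)$ a \emph{crossing pair} if $\ell_I\ge\sigma>\ell_{I\cup\{o\}}$.
For such a pair, $G_I$ is nondecreasing and $G_{I\cup\{o\}}$ is decreasing.
The two agree at $t=x_o$, because their difference is $d_o(t-x_o)$.
Applying the first bound in~\eqref{eq:ends} to $I$ and the second to $I\cup\{o\}$ gives
\begin{equation}\label{eq:cross}
    G_I(x_o)\ge\max\{0,\theta-\sigma\}.
\end{equation}

\begin{lemma}[Two-point split]\label{lem:split}
Let $y\in Y$, $\sigma\in\reals$, and $0\le\alpha\le\beta\le1$.
There are a weight $t\in[\alpha,\beta]$, a set $I\subseteq J$, and points $y',y''\in Y$ such that
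\begin{equation}\label{eq:split}
    y=ty'+(1-t)y'',\qquad t(a^Ty'-\sigma)=G_I(t),
\end{equation}
and one of the following holds:
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
    \item $t=\alpha$, $I=\{i\in J\mid x_i<\alpha\}$, and $\ell_I<\sigma$;
    \item $t=\beta$, $I=\{i\in J\mid x_i\le\beta\}$, and $\ell_I\ge\sigma$;
    \item $t=x_o$, where $(I,o)$ is a crossing pair.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A\subseteq B$ be the sets in (i) and (ii).
If $\ell_A<\sigma$ or $\ell_B\ge\sigma$, choose $(t,I)$ as in that case.
Otherwise $\ell_A\ge\sigma>\ell_B$.
Starting from $I=A$, add the elements of $B\setminus A$ in nondecreasing order of $x_i$, and stop just before the first $o$ with $\ell_{I\cup\{o\}}<\sigma$.
Then (iii) holds with $t=x_o\in[\alpha,\beta]$.

In every case, $x_i\le t$ on $I$ and $x_i\ge t$ on $J\setminus I$.
Since $\min\{x_i,t\}\in[0,t]$ and $x_i-\min\{x_i,t\}\in[0,1-t]$, there are $x'_i,x''_i\in[0,1]$ with
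\[
    tx'_i=\min\{x_i,t\},\qquad (1-t)x''_i=x_i-\min\{x_i,t\}.
\]
Let $y',y''\in Y$ have these normalized coordinates on $J$ and agree with $y$ outside $J$.
Then $y=ty'+(1-t)y''$ and, by~\eqref{eq:normal},
\[
    t(a^Ty'-\sigma)=t(\ell_J-\sigma)+\sum_{i\in I}d_ix_i+t\sum_{i\in J\setminus I}d_i=G_I(t).\qedhere
\]
\end{proof}

Given such a split, we write $\theta'=a^Ty'$, $\theta''=a^Ty''$, and
\[
    w^+=t\psi(\theta')+(1-t)\psi(\theta''),
\]
so that $(y,w^+)\in\conv(\Phi)$.
To place a point $(y,w)$ in $\conv(\Phi)$, it suffices to show that $w\le w^+$ and to find $(y,w^-)\in\conv(\Phi)$ with $w^-\le w$.

\subsection{Piecewise affine steps}

\paragraph{Rectified linear unit}
We first illustrate the method by recovering~\cite[Theorem~1]{tjandraatmadja}; nothing later depends on this.
Let $\psi(\theta)=\max\{0,\theta\}$ and $\sigma=0$.
Assume $\ell_J<0\le\ell_\emptyset$, as otherwise $\psi(a^Ty)$ is linear on $Y$.
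Then $\conv(\Phi)$ is described by $y\in Y$, $w\ge\max\{0,\theta\}$, and $w\le G_I(x_o)$ for all crossing pairs.
These inequalities hold on $\Phi$ by~\eqref{eq:cross}.
If $(y,w)$ satisfies them, apply Lemma~\ref{lem:split} with $[\alpha,\beta]=[0,1]$.
The assumption excludes (i) and (ii), so $w^+\ge t\theta'=G_I(x_o)\ge w$, and we may take $w^-=\psi(\theta)$.

\paragraph{Soft-thresholding}
For the main theorem, we shorten the interval to $[0,r]$, where $r$ is determined by the point $(y,w)$.

\begin{theorem}[Convex hull of soft-thresholding operator {\cite[Theorem~2.2]{ranjan}}]\label{thm:soft}
For $\psi=\T$, we have $\conv(\Phi)=Q$, where $Q$ is the set of $(y,w)\in Y\times\reals$ satisfying
\begin{subequations}\label{eq:soft}
\begin{align}
    &\theta-\lambda\le w\le\theta+\lambda,\label{s1}\\
    &w\le0\ \text{ if } u_J\le\lambda,\qquad w\ge0\ \text{ if }\ell_J\ge-\lambda,\label{s2}\\
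    &w\le\frac{\ell_I-\lambda}{\ell_I+\lambda}(\theta+\lambda)+\frac{2\lambda}{\ell_I+\lambda}\sum_{i\in I}a_i(y_i-\ell^0_i)
        &&\text{if }\ell_I\ge\lambda,\label{s3}\\
    &w\ge\frac{u_I+\lambda}{u_I-\lambda}(\theta-\lambda)+\frac{2\lambda}{\lambda-u_I}\sum_{i\in I}a_i(y_i-u^0_i)
        &&\text{if }u_I\le-\lambda,\label{s4}\\
    &w\le\sum_{i\in I}a_i(y_i-\ell^0_i)+\frac{\ell_I-\lambda}{u^0_o-\ell^0_o}(y_o-\ell^0_o)
        &&\text{if }\ell_I\ge\lambda>\ell_{I\cup\{o\}},\label{s5}\\
    &w\ge\sum_{i\in I}a_i(y_i-u^0_i)+\frac{u_I+\lambda}{\ell^0_o-u^0_o}(y_o-u^0_o)
        &&\text{if }u_I\le-\lambda<u_{I\cup\{o\}},\label{s6}
\end{align}
\end{subequations}
for all $I\subseteq J$ and $o\in J$.
\end{theorem}

The statement in~\cite{ranjan} lists separately the cases $\ell_J>\lambda$, $u_J<-\lambda$, and $-\lambda\le\ell_J\le u_J\le\lambda$.
There $\Phi$ is the graph of $\theta-\lambda$, $\theta+\lambda$, or $0$, respectively, and so it is its own convex hull.
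The proof below does not need to exclude these cases.

\begin{proof}
Since $\T$ is odd, the problem is symmetric under the reflection $(a,w)\mapsto(-a,-w)$.
The reflection swaps $\ell^0_i$ and $u^0_i$ for $i\in J$ and sends $(\ell_I,u_I)$ to $(-u_I,-\ell_I)$, so it exchanges the upper and lower bounds on $w$ in~\eqref{eq:soft}.
We therefore work with the upper bounds.
Set
\[
    \sigma=\lambda,\qquad r=\frac{\theta+\lambda-w}{2\lambda}.
\]
Then~\eqref{s1} says $0\le r\le1$, and the upper bounds in~\eqref{s2}, \eqref{s3}, and~\eqref{s5} say
\begin{equation}\label{eq:softG}
    \begin{array}{ll}
        w\le G_\emptyset(0)&\text{if }\ell_\emptyset\le\lambda,\\
        w\le G_I(r)&\text{if }\ell_I\ge\lambda,\\
        w\le G_I(x_o)&\text{if $(I,o)$ is a crossing pair}.
    \end{array}
\end{equation}
For the middle line, multiply~\eqref{s3} by $\ell_I+\lambda>0$, subtract $(\ell_I-\lambda)w$, and divide by $2\lambda$.

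\emph{Validity.}
Let $(y,w)\in\Phi$. Then~\eqref{s1} holds.
If $w\le0$, so does~\eqref{eq:softG}, because its right-hand sides are nonnegative.
If $w>0$, then $w=\theta-\lambda$, $r=1$, and $\ell_\emptyset\ge\theta>\lambda$.
The first line of~\eqref{eq:softG} is then absent, and the other two follow from~\eqref{eq:ends} and~\eqref{eq:cross}.
Reflection gives the lower bounds.
As $Q$ is convex, $\conv(\Phi)\subseteq Q$.

\emph{Sufficiency.}
Let $(y,w)\in Q$, and apply Lemma~\ref{lem:split} with $[\alpha,\beta]=[0,r]$.
In case (i) we have $I=\emptyset$, so cases (i), (ii), and (iii) fall under the three lines of~\eqref{eq:softG}, in that order.
Hence $w\le G_I(t)$.
Also, $t\le r$ means $w\le\theta+\lambda-2\lambda t$.
By~\eqref{eq:ops} and~\eqref{eq:split},
\begin{equation}\label{eq:key}
    w^+\ge t(\theta'-\lambda)+(1-t)\min\{0,\theta''+\lambda\}
    =\min\{G_I(t),\ \theta+\lambda-2\lambda t\}\ge w.
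\end{equation}
Reflection gives $(y,w^-)\in\conv(\Phi)$ with $w^-\le w$.
Thus $(y,w)\in\conv(\Phi)$.
\end{proof}

Apart from $y\in Y$ and~\eqref{s1}, the sufficiency argument uses just one upper and one lower bound on $w$.
Separation therefore amounts to finding and testing these two.

\begin{proposition}[cf.\ {\cite[Proposition~2.1]{ranjan}}]\label{prop:sep}
Given $(y,w)$, one can find either a violated constraint of $Q$, or an expression of $(y,w)$ as a convex combination of at most four points of $\Phi$, using $O(n)$ arithmetic operations and comparisons.
\end{proposition}
\begin{proof}
Test $y\in Y$ and~\eqref{s1}.
Compute the split used above and test $w\le G_I(t)$, which is equivalent at $(y,w)$ to one of the inequalities~\eqref{eq:soft}.
Repeat after reflection.
A failed test gives a violated constraint.
If all tests pass, then~\eqref{eq:key} and its reflection put $(y,w)$ between $(y,w^-)$ and $(y,w^+)$, each an explicit combination of two points of $\Phi$.

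The only step not plainly linear is the search for the crossing pair in Lemma~\ref{lem:split}.
For it we use the median technique for the fractional knapsack problem~\cite{balaszemel}, based on the fact that the $k$th smallest of $m$ numbers can be found in $O(m)$ time~\cite{blum}.
Start with $I=A$ and $C=B\setminus A$, so that $\ell_I\ge\sigma>\ell_{I\cup C}$, and keep the value $\ell_I$ stored.
While $|C|>1$, let $C_1$ consist of the $\lfloor|C|/2\rfloor$ elements of $C$ with smallest $x_i$, breaking ties by index.
If $\ell_{I\cup C_1}<\sigma$, replace $C$ by $C_1$; otherwise move $C_1$ from $C$ to $I$.
This preserves $\ell_I\ge\sigma>\ell_{I\cup C}$ and ends with $C=\{o\}$, where $(I,o)$ is the pair in the lemma.
Each round costs $O(|C|)$, and $|C|$ decreases geometrically.
\end{proof}

\begin{remark}
As an example, take $a=(1,1)$, $Y=[-1,1]^2$, $\lambda=1/2$, $y=(0,0)$, and $w=3/10$.
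Then $x=(1/2,1/2)$ and $r=1/5$, so case (ii) applies with $I=\emptyset$ and $t=1/5$.
The split is $y'=(1,1)$ and $y''=(-1/4,-1/4)$, and it gives $w^+=(1/5)(3/2)=w$.
The inequality tested is $w\le(3/5)(\theta+1/2)$, which is tight at this point.
\end{remark}

\paragraph{Saturated linear unit}
Here the point $(y,w)$ bounds the weight from below, and the interval becomes $[r,1]$.

\begin{theorem}[Convex hull of saturated linear unit {\cite[Theorem~2.3]{ranjan}}]\label{thm:sat}
For $\psi=\Sat$, the set $\conv(\Phi)$ consists of the $(y,w)\in Y\times\reals$ satisfying
\begin{subequations}\label{eq:sat}
\begin{align}
    &b\le w\le c,\label{c1}\\
    &w\le\theta\ \text{ if }\ell_J\ge b,\qquad w\ge\theta\ \text{ if }u_J\le c,\\
    &w\le b+\frac{c-b}{c-\ell_I}\sum_{i\in I}a_i(y_i-\ell^0_i)&&\text{if }\ell_I\le b,\label{c3}\\
    &w\ge c+\frac{c-b}{u_I-b}\sum_{i\in I}a_i(y_i-u^0_i)&&\text{if }u_I\ge c,\\
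    &w\le b+\sum_{i\in I}a_i(y_i-\ell^0_i)+\frac{\ell_I-b}{u^0_o-\ell^0_o}(y_o-\ell^0_o)
        &&\text{if }\ell_I\ge b>\ell_{I\cup\{o\}},\\
    &w\ge c+\sum_{i\in I}a_i(y_i-u^0_i)+\frac{u_I-c}{\ell^0_o-u^0_o}(y_o-u^0_o)
        &&\text{if }u_I\le c<u_{I\cup\{o\}},
\end{align}
\end{subequations}
for all $I\subseteq J$ and $o\in J$.
\end{theorem}

Again, the cases listed separately in~\cite{ranjan}, namely $u_J<b$, $\ell_J>c$, and $b\le\ell_J\le u_J\le c$, are immediate: $\Phi$ is then the graph of $b$, $c$, or $\theta$.

\begin{proof}
The reflection $(a,w,b,c)\mapsto(-a,-w,-c,-b)$ is a symmetry of the problem that exchanges upper and lower bounds.
Set $\sigma=b$ and $r=(w-b)/(c-b)$.
Then~\eqref{c1} says $0\le r\le1$, and the remaining upper bounds say
\begin{equation}\label{eq:satG}
    \begin{array}{ll}
        w-b\le G_I(r)&\text{if }\ell_I\le b,\\
        w-b\le G_J(1)&\text{if }\ell_J\ge b,\\
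        w-b\le G_I(x_o)&\text{if $(I,o)$ is a crossing pair}.
    \end{array}
\end{equation}
The first line is~\eqref{c3}, since both are equivalent to $r(c-\ell_I)\le\sum_{i\in I}d_ix_i$.

\emph{Validity.}
Let $(y,w)\in\Phi$. Then~\eqref{c1} holds.
If $w=b$, then $r=0$ and the right-hand sides in~\eqref{eq:satG} are nonnegative.
If $w>b$, then $w\le\theta$, and the right-hand sides are at least $\theta-b$ by~\eqref{eq:ends} and~\eqref{eq:cross}.
Here the first line uses $G_I(r)\ge G_I(1)$, which holds because $\ell_I\le b$.
Reflection gives the lower bounds.

\emph{Sufficiency.}
Let $(y,w)\in Y\times\reals$ satisfy~\eqref{eq:sat}, and apply Lemma~\ref{lem:split} with $[\alpha,\beta]=[r,1]$.
In case (ii) we have $I=J$, so the three cases fall under the three lines of~\eqref{eq:satG}, and $w-b\le G_I(t)$.
Also, $t\ge r$ means $w-b\le t(c-b)$.
By~\eqref{eq:ops} and~\eqref{eq:split},
\[
    w^+\ge t\min\{\theta',c\}+(1-t)b=b+\min\{G_I(t),\ t(c-b)\}\ge w.
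\]
Reflection gives $(y,w^-)\in\conv(\Phi)$ with $w^-\le w$, and so $(y,w)\in\conv(\Phi)$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:sep} holds for the saturated linear unit with the same proof, the tests now being $y\in Y$, \eqref{c1}, and $w-b\le G_I(t)$.
\end{remark}

\section{Conclusion}
The hulls of the rectified linear unit, the soft-thresholding operator, and the saturated linear unit all follow from one split of a point of the box, with the weight confined to $[0,1]$, $[0,r]$, and $[r,1]$, respectively.
This also accounts for the two exponential families of upper bounds found in~\cite{ranjan}.
The inequalities indexed by pairs $(I,o)$ arise when the weight equals a normalized coordinate $x_o$, and those indexed by sets $I$ arise when it equals the endpoint $r$.

\end{document}
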